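# On the Input Weights That Make an Infinite-Horizon $\ell_1$ Value Function Piecewise Affine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unconstrained system $x_{t+1}=Ax_t+u_t$ with stage cost $\|x\|_1+\kappa\|u\|_1$. Cordiano, He, and De Schutter showed that its infinite-horizon value function has finitely many affine pieces if $\kappa\le1$, and can have infinitely many if $\kappa$ is large. We ask how far such a bound on the input weight can be sharpened. For their planar example we find an exact threshold, $\kappa=20$. In general there is no threshold. For Schur-stable $A$, we determine, up to countably many points, the possible sets of weights at which finiteness fails: they are the closed subsets of $\mathbb R$ that lie in $(1,\infty)$ and are bounded or contain a half-line. Each of these sets occurs exactly, for a real matrix of one fixed, large size. The countable exception cannot be dropped: for a certain rational nilpotent matrix and $\kappa\in[2,3]$, the number of pieces is finite if and only if $\kappa$ is rational.

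## I. Introduction

Optimal control with an $\ell_1$ or $\ell_\infty$ stage cost leads, over a finite horizon, to piecewise affine (PWA) value functions. Explicit controllers and several learning-based schemes depend on this structure. The infinite-horizon problem was treated by dynamic programming in [2]. For linear systems, Raković [3] characterized the value function by a fixed-point equation for convex sets, and showed that it is polyhedral when the data are polyhedral and the iteration terminates.

Cordiano, He, and De Schutter [1] recently linked the finiteness of the number of pieces to the input weight. For a system that can be steered to the origin in one step, they prove finiteness when the input is cheap enough. They also give a stable planar system with an expensive input and infinitely many pieces. The two cases correspond to the dead-beat and idle behaviors known in $\ell_1$ predictive control [4]. With $Q=B=I_n$ and $R=\kappa I_n$, their sufficient condition reads $\kappa\le1$. For their planar system they show that finiteness fails for $\kappa\ge31$, and observe numerically that it holds at $\kappa=1.1$.

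This suggests looking for a critical weight that separates the two cases. Call a weight *singular* if the value function does not consist of finitely many affine pieces. For the unconstrained problem with $Q=B=I_n$, $R=\kappa I_n$, and the $\ell_1$ cost, we prove the following.

- For the planar system of [1], the singular weights form the half-line $[20,\infty)$. For an explicit six-dimensional system, finiteness is lost and then regained as $\kappa$ grows.
- For Schur-stable $A$, we characterize the sets of singular weights up to countably many points. In particular, *every* compact subset of $(1,\infty)$ is the set of singular weights of a real matrix with $A^3=0$, in a dimension that does not depend on the set.
- For a rational matrix with $A^3=0$, the singular weights in $[2,3]$ are exactly the irrational ones.

Hence no bound on the input weight, even one that depends arbitrarily on $A$, is necessary and sufficient for finiteness. The matrices in the last two items are large, and we do not try to minimize their size.

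To our knowledge, the set of singular weights has not been described before. Hill [5] studied, in an example, a bifurcation of $\ell_1$-optimal solutions as a parameter varies. Undecidability has recently been proved for stability of linear predictive control [6] and for the existence of polyhedral invariants of guarded linear programs [7]. Those results concern other properties, and systems that vary with the instance. Here the system is fixed, and one scalar in the cost varies.

Our proofs borrow three ideas. A PWA map can be made optimal for a convex program through a difference-of-convex decomposition [8], [9]. Heavy discounting allows an infinite-horizon policy to be prescribed [10]. Finally, Hooper's recursion [11] forces a machine to perform a given computation from every initial configuration; it was applied to PWA maps in [12].

Section II states the problem and its dual. Section III gives the two low-dimensional examples. Section IV proves the characterization and constructs the example with irrational singular weights, and Section V concludes.

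## II. Problem statement

For $A\in\mathbb R^{n\times n}$ and $\kappa>0$, let

$$
J_\kappa(x_0)=\inf\Big\{\sum_{t=0}^\infty\big(\|x_t\|_1+\kappa\|u_t\|_1\big):\ x_{t+1}=Ax_t+u_t\Big\}.\tag{1}
$$

The input $u_0=-Ax_0$ reaches the origin in one step, so $J_\kappa$ is finite. Problem (1) satisfies Assumptions 1–3 of [1]. Assumption 4 of [1] holds exactly when $\kappa\le1$.

**Definition 1.** A function on a polyhedron is *PWA* if it is affine on each cell of a finite polyhedral partition. The set of *singular weights* of $A$ is

$$
\mathcal S(A)=\{\kappa>0:\ J_\kappa\text{ is not PWA}\}.
$$

**Remark 1.** Since $J_\kappa$ is positively homogeneous, it is PWA if and only if it is PWA on a cube around the origin. Also, $\|x\|_1=\|Qx\|_\infty$ when the rows of $Q$ are all the sign vectors. Every example below is therefore also an example for the $\ell_\infty$ cost, with this $Q$ and $R=\kappa Q$.

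We work with the dual of (1). Let $\mathbb B=[-1,1]^n$, and let $h_{\mathcal P}$ denote the support function of a set $\mathcal P$. A *dual sequence* is a sequence $(\lambda_t)_{t\ge0}$ with

$$
\|\lambda_t\|_\infty\le\kappa,\qquad\|\lambda_t-A^\top\lambda_{t+1}\|_\infty\le1\tag{2}
$$

for all $t$. Let $\mathcal K$ be the set of initial points of dual sequences, and define

$$
\Phi(\mathcal P)=\kappa\mathbb B\cap(\mathbb B+A^\top\mathcal P).
$$

The next lemma is essentially a special case of the theory in [3]. A direct proof is in Appendix A.

**Lemma 1.** *For every $A$ and $\kappa>0$:*

1. *$\mathcal K=\bigcap_N\Phi^N(\kappa\mathbb B)$ and $J_\kappa(x)=\|x\|_1+h_{\mathcal K}(Ax)$;*
2. *$J_\kappa$ is PWA if and only if $\mathcal K$ is a polytope;*
3. *$\mathcal K$ is the only compact convex set that contains $0$ and is fixed by $\Phi$.*

## III. Explicit examples

### A. A system with a threshold

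For the example of [1], the gap between $\kappa=1.1$ and $\kappa=31$ can be closed.

**Proposition 1.** *If $A=\begin{bmatrix}0.8&1\\0&0.8\end{bmatrix}$, then $\mathcal S(A)=[20,\infty)$.*

The proof is in Appendix B.

### B. A system without a threshold

We now introduce a family of matrices whose dual sequences obey linear inequalities of our choice. Take $e_i,e_i'\in\mathbb R^r$ and $\alpha_i,\beta_i>0$ for $i=1,\dots,N$. Write $\lambda=(w,c,s)\in\mathbb R^r\times\mathbb R^N\times\mathbb R^N$, and define $A$ by

$$
A^\top(w,c,s)=\Big(0,\ \Big(\frac{e_i'^\top w}{\alpha_i}\Big)_{i},\ \Big(\frac{e_i^\top w-\alpha_ic_i}{\beta_i}\Big)_{i}\Big).\tag{3}
$$

Then $A^3=0$. Let $\mathcal W$ be the set of initial points of the infinite sequences $(w_t)$ in $[-1,1]^r$ that satisfy

$$
|e_i^\top w_t-e_i'^\top w_{t+1}|\le\rho_i(\kappa):=\alpha_i+\beta_i(\kappa+1)\quad\text{for all }i,t.\tag{4}
$$

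**Lemma 2.** *Let $A$ be given by (3), and let $\kappa\ge1$.*

1. *If $\kappa\ge1+\|e_i'\|_1/\alpha_i$ for all $i$, then $J_\kappa$ is PWA if and only if $\mathcal W$ is a polytope.*
2. *If $|e_i^\top w|\le\rho_i(\kappa)$ for all $w\in\mathcal W$ and all $i$, then $J_\kappa$ is PWA.*

*Proof:* On the first two blocks, (2) reads

$$
\|w_t\|_\infty\le1,\qquad|c_{t,i}|\le\kappa,\qquad|\alpha_ic_{t,i}-e_i'^\top w_{t+1}|\le\alpha_i.\tag{5}
$$

A third block $s_t$ satisfying (2) exists if and only if $(w_{t+1},c_{t+1})$ satisfies

$$
|e_i^\top w-\alpha_ic_i|\le\beta_i(\kappa+1)\quad\text{for all }i.\tag{6}
$$

Let $\mathcal K'$ be the set of points of $\mathcal K$ that satisfy (6). Every dual sequence lies in $\mathcal K'$ from time $1$ on. By the triangle inequality, the $w$-block of every point of $\mathcal K'$ lies in $\mathcal W$.

Under either hypothesis, every $w_0\in\mathcal W$ arises in this way. In case 1, take a sequence satisfying (4). Then $c_t$ can be chosen to satisfy (6) and the last inequality of (5), and $|c_{t,i}|\le\kappa$ follows from the hypothesis. In case 2, take $w_t=0$ and $c_t=0$ for $t\ge1$, and choose $c_0\in[-1,1]^N$ to satisfy (6). Thus $\mathcal W$ is a projection of $\mathcal K'$, and it is a polytope if $\mathcal K$ is.

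Next, $\lambda_0\in\mathcal K$ if and only if there are $\lambda_1=(w_1,c_1,0)$ and $w_2\in\mathcal W$ such that (2) holds at $t=0$ and (5) holds at $t=1$. Indeed, $w_2$ extends to a point of $\mathcal K'$, so a valid $s_1$ exists, and $s_1$ does not affect $A^\top\lambda_1$. Hence $\mathcal K$ is a polytope if $\mathcal W$ is.

In case 2, $\mathcal W$ is the polytope $\{w\in[-1,1]^r:|e_i^\top w|\le\rho_i(\kappa)\ \forall i\}$, since every such point can be continued by zeros. Lemma 1 now gives both claims. $\square$

**Example 1.** Let $G=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and

$$
A^\top=\begin{bmatrix}0&0&0\\G/2&0&0\\10I_2&-I_2&0\end{bmatrix}\in\mathbb R^{6\times6}.
$$

This is (3) with $\alpha_i=\beta_i=1/10$, and (4) reads $\|w_t-Gw_{t+1}/20\|_\infty\le\rho:=(\kappa+2)/10$.

For $2\le\kappa\le7$, case 1 applies. The set $\rho\sum_t(G/20)^t[-1,1]^2$ lies in the unit square, so it equals $\mathcal W$. Its support function, $\rho\sum_t20^{-t}(|y_1|+|ty_1+y_2|)$, is not PWA. For $\kappa\ge8$ we have $\rho\ge1$, and case 2 applies. Therefore

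$$
[2,7]\subseteq\mathcal S(A)\subseteq(1,8).
$$

## IV. Characterization of the singular weights

We first show that (1) can reproduce an optimal stopping problem for any continuous PWA map in which $\kappa$ is a parameter. We then prove the main result, and end with an example.

### A. Preliminary lemmas

In this subsection, $\mathcal I=[\kappa_0,\kappa_3]$ and $\mathcal I_0=[\kappa_1,\kappa_2]$, where $1<\kappa_0<\kappa_1<\kappa_2<\kappa_3$. We often omit the argument $\kappa$.

**Lemma 3.** *Let $\mathcal Z=[-1,1]^d$. Let $f:\mathcal Z\times\mathcal I\to\mathcal Z$ and $\chi:\mathcal Z\times\mathcal I\to[-1,1]$ be continuous, and affine on each cell of an arrangement of $k$ hyperplanes. There are a matrix $A$ with $A^3=0$, a number $\delta\in(0,1)$, and continuous PWA functions $\varphi,\psi$ on $\mathcal Z\times\mathcal I$ such that:*

1. *$\varphi-|z_1|$ is convex, $\psi\ge\chi$, and $\psi=\chi$ on $\mathcal Z\times\mathcal I_0$;*
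2. *for each $\kappa\in\mathcal I$, there is a continuous convex $V:\mathcal Z\to\mathbb R$ with $\delta|V|\le1$ and*
$$
V(z)=\varphi(z)+\max\{\psi(z),\ \delta V(f(z))\},\tag{7}
$$
*and $J_\kappa$ is PWA if and only if $V$ is PWA;*
3. *$\mathcal S(A)\subseteq\mathcal I$.*

*The size of $A$ is bounded in terms of $d$ and $k$. If the data are rational, so is $A$.*

*Proof:* *Part 1: Convexification.* Let the hyperplanes be $\eta_j(z,\kappa)=0$, and set $\varphi=|z_1|+C\sum_j|\eta_j|$. A continuous PWA function on a polytope is convex if it is convex across every common facet of two cells. So for large $C$, the functions $\varphi+\chi$ and $\varphi-\epsilon^\top f$, for all $\epsilon\in\{-1,1\}^d$, are convex. Consequently

$$
\varphi+\|z'-f\|_1=\max_\epsilon\,(\epsilon^\top z'+\varphi-\epsilon^\top f)
$$

is convex in $(z,z',\kappa)$. Listing the affine pieces, we obtain, for all $v\in\mathbb R$,

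$$
\varphi+\max\{\chi,\ \|z'-f\|_1+v\}=\max_{i\le N-2}\,(\ell_i+\sigma_iv).
$$

Here $\sigma_i\in\{0,1\}$ and $\ell_i=a_i^\top z+a_i'^\top z'+b_i(\kappa)$, with $b_i$ affine. We can take $N\le2^{k+1}(2^d+1)+2$.

Define

$$
H(\kappa)=\frac{\kappa+2}{2\kappa_3+4},\qquad\gamma(\kappa)=L\max\{\kappa_1-\kappa,\ \kappa-\kappa_2\}-1,
$$

where $L>0$ is so large that

$$
\gamma(\kappa)\ge H(\kappa)+\|a_i\|_1+b_i(\kappa)\quad\text{for all }\kappa\notin\mathcal I,\ i\le N-2.\tag{8}
$$

Append the two affine pieces of $\gamma$ as $\ell_{N-1}$ and $\ell_N$, with $a_i=a_i'=0$ and $\sigma_i=0$. Set $\psi=\max\{\chi,\gamma-\varphi\}$. On $\mathcal I_0$ we have $\gamma-\varphi\le-1$, which proves item 1.

Choose $\Lambda$ with $\Lambda\ge\|a_i\|_1$ and $\Lambda\ge1+|\ell_i|$ on $\mathcal Z\times\mathcal Z\times\mathcal I$, for all $i$. None of these choices involves $\delta$.

*Part 2: The matrix.* For $w=(z,\zeta)\in\mathbb R^{d+1}$, put

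$$
e_i^\top w=\zeta+\delta a_i^\top z,\qquad e_i'^\top w=\delta\sigma_i\zeta-\delta a_i'^\top z,\qquad\rho_i=(1-\delta\sigma_i)H-\delta b_i.
$$

Write the affine function $\rho_i$ as $\alpha_i+\beta_i(\kappa+1)$. As $\delta\to0$, both $\alpha_i$ and $\beta_i$ tend to $1/(2\kappa_3+4)$, and $e_i'\to0$. Fix a rational $\delta>0$ so small that, for all $i$,

$$
\alpha_i,\beta_i>0,\qquad\|e_i'\|_1/\alpha_i\le\kappa_0-1,\qquad3\delta\Lambda\le\min\{H,\rho_i\}\ \text{ on }\mathcal I.
$$

Since $H\le1/2$ on $\mathcal I$, we have $\delta\Lambda\le1/6$. Define $A$ by (3). Its size is $d+1+2N$. It is rational if the data, $C$, and $L$ are rational.

*Part 3: Weights in $\mathcal I$.* Fix $\kappa\in\mathcal I$, and consider the operator

$$
(TV)(z)=\min_{z'\in\mathcal Z}\ \max_{i\le N}\,\big(\ell_i(z,z')+\delta\sigma_iV(z')\big).
$$

It is a contraction in the supremum norm. It preserves the closed class of convex functions that are bounded by $\Lambda$ in absolute value and are $\Lambda$-Lipschitz for the $\ell_1$ norm. Its fixed point $V$ therefore lies in this class. Since $\delta\Lambda<1$, the function $\|z'-f(z)\|_1+\delta V(z')$ is minimized at $z'=f(z)$. So the minimum defining $TV$ is attained there, which gives (7).

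We claim that

$$
\mathcal W=\{(z,\zeta):\ z\in\mathcal Z,\ \ -H+\delta V(-z)\le\zeta\le H-\delta V(z)\}.\tag{9}
$$

Writing $\zeta_t=H-\delta v_t$, we have the identity

$$
e_i^\top w_t-e_i'^\top w_{t+1}=\rho_i+\delta\big(\ell_i(z_t,z_{t+1})+\delta\sigma_iv_{t+1}-v_t\big).\tag{10}
$$

Along a sequence satisfying (4), it follows that $v_t\ge\max_i(\ell_i+\delta\sigma_iv_{t+1})$. Comparing with $V=TV$ yields

$$
V(z_t)-v_t\le\delta\max\{0,\ V(z_{t+1})-v_{t+1}\}.
$$

These differences are bounded, so $v_0\ge V(z_0)$. This is the upper bound in (9). The lower bound follows because $\mathcal W=-\mathcal W$.

Conversely, take any $z_0\in\mathcal Z$, and let $z_{t+1}=f(z_t)$ and $v_t=V(z_t)$. Then $\zeta_t\in(0,1)$, and the bracket in (10) lies in $[-3\Lambda,0]$, so (4) holds. Thus $\mathcal W$ contains the upper graph in (9). Symmetry and convexity of $\mathcal W$ complete the proof of (9).

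By (9), $\mathcal W$ is a polytope if and only if $V$ is PWA. Item 2 follows from case 1 of Lemma 2.

*Part 4: Weights outside $\mathcal I$.* If $\kappa\le1$, then $\Phi$ fixes $\kappa\mathbb B$, so $J_\kappa$ is PWA. Let $\kappa>1$ with $\kappa\notin\mathcal I$, and let $w\in\mathcal W$. The last two constraints in (4) have $e_i'=0$, and say that $|\zeta|\le H-\delta\gamma$. For the other indices, (8) gives

$$
|e_i^\top w|\le H-\delta\gamma+\delta\|a_i\|_1\le(1-\delta)H-\delta b_i\le\rho_i.
$$

Item 3 follows from case 2 of Lemma 2. $\square$

It is convenient to specify $f$ by guarded commands.

**Definition 2.** A *program* is a finite list of rules $(\mathcal P_j,g_j)$. Each $\mathcal P_j\subseteq[0,1]^k\times\mathcal I$ is a polytope, and $g_j$ is an affine map with $g_j(y)\in[0,1]^k$ whenever $(y,\kappa)\in\mathcal P_j$. A *run* at $\kappa$ is a sequence in which every step has the form $y_{t+1}=g_j(y_t)$, for some $j$ with $(y_t,\kappa)\in\mathcal P_j$. The *survival set* consists of the $\kappa\in\mathcal I$ that admit an infinite run from some initial point. The *size* of the program is $k$ plus the number of inequalities describing the $\mathcal P_j$.

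A coordinate $s\in[0,1]$ can serve as a stack in the standard way (cf. [12]). For the alphabet $\{0,\dots,q-1\}$ with $q\ge2$, pushing the letter $a$ is the map $s\mapsto(s+2a)/(2q-1)$. These maps have disjoint closed images, ordered like the letters. Popping $a$ is the inverse map, defined on the corresponding image. Every $s$ holds a finite or infinite word, obtained by popping for as long as possible. Every infinite word is held by exactly one $s$.

**Lemma 4.** *If a program has survival set $F\subseteq\mathcal I_0$, then $F=\mathcal S(A)$ for a matrix $A$ with $A^3=0$. The size of $A$ is bounded in terms of the size of the program. If the program and $\kappa_0,\dots,\kappa_3$ are rational, so is $A$.*

*Proof:* Add a stack from which rule $j$ must pop the letter $j$. This leaves $F$ unchanged and makes the $\mathcal P_j$ disjoint. The rules then define one Lipschitz map $g$ on $\mathcal U=\bigcup_j\mathcal P_j$. For $p=(y,\kappa)$, let $D(p)=\min_{p'\in\mathcal U}\|p-p'\|_1$. Extend each component of $g$ by the formula $\min_{p'\in\mathcal U}(g(p')+c\|p-p'\|_1)$, with $c$ a large integer, and clip the result to $[0,1]$.

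These minima are finite minima of value functions of parametric linear programs. So $D$ and the extended $g$ are continuous and PWA, with a number of pieces bounded in terms of the size of the program.

Let $z=(\xi,y,v)\in[-1,1]^2\times[0,1]^k\times[0,1]$. With $G$ as in Example 1, define

$$
f(z)=\big(G\xi/2,\ g(y),\ \min\{1,\,2v+D(y)\}\big),\qquad\chi(z)=\min\{1,\,4v-1\}.
$$

The coordinate $v$ amplifies any violation of the rules, and $\xi$ follows a Jordan block, as in the example of [1]. Apply Lemma 3, after rescaling $y$ and $v$ to $[-1,1]$.

Let $\kappa\in F$, and let $(y_t)$ be an infinite run. Along it $v_t=0$, so $\psi=-1$, and (7) gives

$$
V(\xi,y_0,0)=\sum_{t\ge0}\delta^t\varphi(2^{-t}G^t\xi,\,y_t,\,0).
$$

This is a convex function of $\xi$ plus $\sum_t(\delta/2)^t|\xi_1+t\xi_2|$. On the segment $\xi_1=1$, it has a kink at $\xi_2=-1/t$ for every $t\ge2$. Hence $\kappa\in\mathcal S(A)$.

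Let $\kappa\in\mathcal I\setminus F$. An orbit of $f$ with $v_t\le1/2$ for all $t$ would have $D(y_t)=0$ for all $t$, and would give an infinite run. By compactness, there is then an $N$ such that every orbit meets $\{\chi=1\}$ within $N$ steps. Define the PWA functions

$$
V_0=\varphi+\psi,\qquad V_{j+1}=\varphi+\max\{\psi,\ \delta V_j\circ f\}.
$$

By induction, $V_j\le V$. Where $\chi=1$ we have $\psi\ge1\ge\delta V\circ f$, so there $V_j=V$ for all $j$. A second induction shows that $V_j(z)=V(z)$ whenever the orbit of $z$ meets $\{\chi=1\}$ within $j$ steps. Thus $V=V_N$, and $\kappa\notin\mathcal S(A)$. $\square$

A subset of $\mathbb R$ is *effectively closed* if its complement is the union of a computable sequence of rational open intervals.

**Lemma 5.** *Every closed set $F\subseteq\mathcal I_0$ is the survival set of a program whose size is bounded by an absolute constant. If $F$ is effectively closed and $\mathcal I$ has rational endpoints, then $F$ is also the survival set of a rational program.*

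The proof is in Appendix C. The difficulty is that, for $\kappa\notin F$, the program must stop from every initial point, including points that encode no meaningful computation.

### B. Main result

We begin with three restrictions on the singular weights.

**Proposition 2.** *For every square matrix $A$:*

1. *$\mathcal S(A)\subseteq(1+\varepsilon,\infty)$ for some $\varepsilon>0$ depending on $A$;*
2. *$\overline{\mathcal S(A)}\setminus\mathcal S(A)$ is at most countable;*
3. *if $A$ is Schur-stable, then $\mathcal S(A)$ is bounded or contains a half-line.*

*Proof:* 1) For $\kappa\le1$ we have $\mathcal K=\kappa\mathbb B$. Let $\kappa>1$, and consider the polytope $\mathcal P=\kappa\mathbb B\cap(\mathbb B+\operatorname{range}A^\top)$. For $\lambda\in\mathcal P$, the system $\|\lambda-A^\top\mu\|_\infty\le1$ is feasible in $\mu$, and $\mu=0$ violates it by at most $\kappa-1$.

Hoffman's bound [13] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest constraint violation, where the constant depends only on the constraint matrix. So there is a solution with $\|\mu\|_\infty\le c_A(\kappa-1)$, for some $c_A>0$. If $\kappa\le1+1/c_A$, this gives $\mathcal P\subseteq\Phi(\mathbb B)\subseteq\Phi(\mathcal P)\subseteq\mathcal P$. Hence $\mathcal K=\mathcal P$ by Lemma 1.

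2) By Lemma 1, $\kappa\notin\mathcal S(A)$ if and only if, for some $N$, there are $N$ points whose convex hull contains $0$ and is fixed by $\Phi$. For each $N$, this is a first-order statement about $\kappa$ over the real field. By the Tarski–Seidenberg theorem, it defines a finite union of points and open intervals. So all but countably many nonsingular weights have a neighborhood of nonsingular weights.

3) For large $\kappa$, the compact set $\sum_t(A^\top)^t\mathbb B$ lies in $\kappa\mathbb B$ and is fixed by $\Phi$. Then $J_\kappa(x)=\sum_t\|A^tx\|_1$, which does not depend on $\kappa$. $\square$

Thus, for Schur-stable $A$, the set $\mathcal S(A)$ differs by at most countably many points from a closed set that lies in $(1,\infty)$ and is bounded or contains a half-line. The main result says that this closed set is otherwise arbitrary.

**Theorem 1.** *There is an integer $n_0$ with the following property. Let $F\subset(1,\infty)$ be closed in $\mathbb R$, and suppose that $F$ is bounded or contains a half-line. Then*

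$$
\mathcal S(A)=F
$$

*for some Schur-stable $A\in\mathbb R^{n_0\times n_0}$. If $F$ is also effectively closed, the same holds for a rational Schur-stable matrix, whose size may depend on $F$. In both cases one can take $A^3=0$ when $F$ is bounded.*

*Proof:* If $F$ is bounded, choose rational $\kappa_0,\dots,\kappa_3$ with $F\subseteq\mathcal I_0$, and combine Lemmas 5 and 4.

Suppose now that $F\supseteq[\kappa',\infty)$. Take a rational $\varepsilon$ with $0<\varepsilon\le1/(2\kappa')$, and let

$$
A_1=\begin{bmatrix}1-\varepsilon&\varepsilon\\0&1-\varepsilon\end{bmatrix}.
$$

Since $\|A_1y\|_1\ge(1-2\varepsilon)\|y\|_1$, we have $A_1^\top\mathbb B\supseteq(1-2\varepsilon)\mathbb B$. So $\Phi$ fixes $\kappa\mathbb B$ for all $\kappa\le\kappa'$. For large $\kappa$ the value function is $\sum_t\|A_1^tx\|_1$, which has kinks along infinitely many lines, as in [1]. Hence, for some rational $\kappa''$,

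$$
[\kappa'',\infty)\subseteq\mathcal S(A_1)\subseteq[\kappa',\infty).
$$

By the bounded case, there is an $A_0$ with $\mathcal S(A_0)=F\cap[1,\kappa'']$. For a block-diagonal matrix, (1) splits into independent problems, so

$$
\mathcal S(\operatorname{diag}(A_0,A_1))=\mathcal S(A_0)\cup\mathcal S(A_1)=F.
$$

In the real case, the sizes of these matrices are bounded by an absolute constant $n_0$. Padding with a zero block makes the size exactly $n_0$. $\square$

**Corollary 1.** *Each of the following holds for some rational matrix with $A^3=0$:*

1. *$\mathcal S(A)$ is a Cantor set of positive Lebesgue measure;*
2. *no algorithm decides, given a rational $\kappa$, whether $J_\kappa$ is PWA.*

*Proof:* Apply Theorem 1 to the Smith–Volterra–Cantor set in $[2,3]$, and to the set $\{2\}\cup\{2+1/j:\text{the $j$th Turing machine never halts}\}$. Both are effectively closed. $\square$

### C. Example

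The countable exception in Proposition 2 does occur, and it can be dense in an interval.

**Theorem 2.** *For any rational numbers $1<\kappa_1<\kappa_2$, there is a rational matrix $A$ with $A^3=0$ such that, for $\kappa\in[\kappa_1,\kappa_2]$,*

$$
J_\kappa\text{ is PWA}\iff\kappa\in\mathbb Q.
$$

*Proof:* We let $\kappa$ set the step of a rotation of the boundary of $\mathcal Z=[-1,1]^2$. Write $\operatorname{sat}_c(s)=\max\{-c,\min\{c,s\}\}$. For $\tau\in[0,1/2]$, define

$$
\Theta_\tau(z)=\begin{bmatrix}\operatorname{sat}_1\big(z_1-z_2-\operatorname{sat}_\tau(z_1+z_2)\big)\\[2pt]\operatorname{sat}_1\big(z_1+z_2+\operatorname{sat}_\tau(z_1-z_2)\big)\end{bmatrix}.
$$

This map commutes with the quarter turn. On the bottom side of the square,

$$
\Theta_\tau(s,-1)=\big(\min\{1,\,s+1+\tau\},\ \max\{-1,\,s-1+\tau\}\big).
$$

So it moves every point of $\partial\mathcal Z$ counterclockwise by the arc length $1+\tau$. The perimeter is $8$.

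Define $\pi:\mathcal Z\to\mathcal Z$ by $\pi(z)_j=z_j+\operatorname{sat}_{1-\|z\|_\infty}(z_j)$. It fixes $\partial\mathcal Z$ pointwise and maps $\{\|z\|_\infty\ge1/2\}$ into $\partial\mathcal Z$. Let $\tau$ be $(\kappa-\kappa_1)/(2\kappa_2-2\kappa_1)$, clipped to $[0,1/2]$. Apply Lemma 3, with rational $\kappa_0$ and $\kappa_3$, to

$$
f=\Theta_\tau\circ\pi,\qquad\chi(z)=\min\{1,\ 3-4\|z\|_\infty\}.
$$

For $\kappa\in[\kappa_1,\kappa_2]$, equation (7) gives $V=\varphi+1$ on $\{\|z\|_\infty\le1/2\}$, and

$$
V=\varphi+\delta V\circ\Theta_\tau\quad\text{on }\partial\mathcal Z.\tag{11}
$$

Suppose that $\kappa$ is rational. Then $\Theta_\tau^q$ is the identity on $\partial\mathcal Z$ for some $q\ge1$. By (11), $V$ agrees on $\partial\mathcal Z$ with the PWA function

$$
U=(1-\delta^q)^{-1}\sum_{t=0}^{q-1}\delta^t\,\varphi\circ\Theta_\tau^t.
$$

Hence $V=\varphi+\max\{\chi,\delta U\circ f\}$ on $\{\|z\|_\infty\ge1/2\}$, and $V$ is PWA on $\mathcal Z$.

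Suppose that $\kappa$ is irrational. For $k\in\mathbb Z$, let $p_k\in\partial\mathcal Z$ be the point reached from $(0,-1)$ by moving clockwise by the arc length $k(1+\tau)$. These points are distinct, and none is a corner. Let $j_k$ and $j_k'$ be the jumps at $p_k$ of the derivatives of $V$ and $\varphi$ along the boundary. Both are nonnegative by convexity, and $j_0'\ge2$ because $\varphi-|z_1|$ is convex. By (11), $j_k=j_k'+\delta j_{k-1}$. Thus $j_k\ge2\delta^k>0$ for all $k\ge0$, and $V$ is not PWA. $\square$

## V. Conclusions

For problem (1), the sufficient condition $\kappa\le1$ of [1] can be relaxed slightly for each individual system, and to $\kappa<20$ for the example studied there. It cannot be turned into a general threshold criterion. Even for fully actuated nilpotent systems, finiteness can fail on any prescribed compact set of weights above $1$, or exactly at the irrational weights of an interval.

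Two questions remain open. We do not know which countable sets can occur in Proposition 2. We also do not know the smallest dimension in which a threshold can fail to exist; by Example 1, it is at most six.

## Appendix

### A. Proof of Lemma 1

The set $\mathcal K_N=\Phi^N(\kappa\mathbb B)$ consists of the initial points of the finite sequences $\lambda_0,\dots,\lambda_N$ that obey (2). These sets decrease. By compactness, their intersection is $\mathcal K$. The definition of $\mathcal K$ gives $\Phi(\mathcal K)=\mathcal K$.

Let $J^N$ be the optimal cost in (1) under the extra constraint $x_{N+1}=0$. Then $J^0(x)=\|x\|_1+\kappa\|Ax\|_1$ and

$$
J^{N+1}(x)=\|x\|_1+\min_u\big(\kappa\|u\|_1+J^N(Ax+u)\big).
$$

For two compact convex neighborhoods of $0$, the support function of the intersection is the infimal convolution of the two support functions. By induction, $J^N(x)=\|x\|_1+h_{\mathcal K_N}(Ax)$. Any trajectory of finite cost can be sent to $0$ at time $N+1$, at an extra cost of at most $\kappa\|Ax_N\|_1\to0$. Hence $J^N\to J_\kappa$. Since $h_{\mathcal K_N}\to h_{\mathcal K}$, item 1 follows.

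By item 1, $J_\kappa$ is the support function of $\mathbb B+A^\top\mathcal K$, so it is PWA exactly when this set is a polytope. As $\mathcal K=\kappa\mathbb B\cap(\mathbb B+A^\top\mathcal K)$, this proves item 2.

For item 3, let $\mathcal P=\Phi(\mathcal P)$ be compact and convex, with $0\in\mathcal P$. Then $\min\{1,\kappa\}\mathbb B\subseteq\mathcal P\subseteq\mathcal K$. Let $c\ge1$ be the least number with $\mathcal K\subseteq c\mathcal P$, and suppose that $c>1$. For $c'\in(1,c)$ close to $c$, we have $(c-c')A^\top\mathcal P\subseteq(c'-1)\mathbb B$. Therefore

$$
\mathbb B+A^\top\mathcal K\subseteq\mathbb B+cA^\top\mathcal P\subseteq c'(\mathbb B+A^\top\mathcal P).
$$

It follows that $\mathcal K\subseteq c'\Phi(\mathcal P)=c'\mathcal P$, a contradiction. $\square$

### B. Proof of Proposition 1

Let $p=(5,20)$, so that $p=(1,-1)+A^\top p$.

*Case $\kappa\ge20$.* The points

$$
\lambda^k=p-(A^\top)^kp=p-0.8^k\,(5,\ 20+6.25k)
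$$

satisfy $\lambda^0=0$ and $\lambda^{k+1}=(1,-1)+A^\top\lambda^k$. They lie in $20\mathbb B$, because $0.8^k(20+6.25k)\le21$. So they belong to $\mathcal K$, as does their limit $p$. If $\mathcal K$ were a polygon, its cone of feasible directions at $p$ would be closed, and would thus contain $(0,-1)$.

However, every point of $\mathcal K$ has the form $\sum_t(A^\top)^tq_t$ with $q_t\in\mathbb B$. Its first coordinate equals $5$ only if $q_{t,1}=1$ for all $t$. Its second coordinate is then at least $\sum_t(t\,0.8^{t-1}-0.8^t)=20$. So $(0,-1)$ is not feasible at $p$, and $\mathcal K$ is not a polygon.

*Case $\kappa<20$.* Consider an edge of the polygon $\mathcal K_N$ whose outer normal $y$ has no zero coordinate. Then $N\ge1$, and the edge is contained in an edge of $\mathbb B+A^\top\mathcal K_{N-1}$. The latter equals $\operatorname{sign}(y)+A^\top E$, where $E$ is an edge of $\mathcal K_{N-1}$ with outer normal $Ay$.

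Repeat this step until the first $k$ for which $A^ky$ has a zero coordinate. Since $A^ky=0.8^k(y_1+ky_2/0.8,\ y_2)$, the vector $y$ is a multiple of $(k,-0.8)$. By symmetry we may take the multiple to be positive. Then $\operatorname{sign}(A^jy)=(1,-1)$ for all $j<k$. Hence there are $\lambda,\lambda'\in\kappa\mathbb B$ with $\lambda-p=(A^\top)^k(\lambda'-p)$, which gives

$$
20-\kappa\le40\,\|(A^\top)^k\|_\infty.
$$

This bounds $k$ independently of $N$. The edge normals of all the $\mathcal K_N$ therefore lie in one finite set of directions, and $\mathcal K=\bigcap_N\mathcal K_N$ is a polygon. $\square$

### C. Proof of Lemma 5

We first construct a procedure that detects $\kappa\notin F$ when it is started properly. We then force proper starts by a recursion in the manner of [11].

A *checker* has a memory $m$ in a cube $\mathcal M$, and consists of:

- an injective affine map $\iota:\mathcal M\to\mathcal M$;
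- finitely many *instructions*, each an injective affine map from a polytope in $\mathcal M$ to $\mathcal M$;
- a *test*, which is a finite union of polytopes in $\mathcal M\times\mathcal I$.

A *trial of length $n$* from $m$ applies $\iota$ and then $n$ instructions. It *passes* if the final memory, paired with $\kappa$, lies in the test. We need two properties.

- **(P1)** If $\kappa\in F$, then for all $m$ and $n\ge0$, some trial of length $n$ from $m$ passes.
- **(P2)** If $\kappa\in\mathcal I\setminus F$, there is an $n^*$ such that no trial of length $n^*$ passes, from any $m$.

*Part 1: Construction of checkers.* Map $\mathcal I$ affinely onto $[1/4,3/4]$, and let $\theta$ and $F'$ be the images of $\kappa$ and $F$. For a binary word $b$, let $[b]$ be the closed interval of numbers that have a binary expansion beginning with $b$. Applying $a\mapsto(a+b_j)/2$ for the letters of $b$, from last to first, sends every $a\in[0,1]$ into $[b]$. We call this *loading* $b$ into $a$.

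A *gap* is a pair $(b^-,b^+)$ of words of equal length such that $[b^-]$ lies strictly to the left of $[b^+]$, and the convex hull of the two intervals misses $F'$. After loading a gap into two registers $a^-$ and $a^+$, consider the condition

$$
\theta\le a^-\quad\text{or}\quad\theta\ge a^+.\tag{12}
$$

If $\theta\in F'$, it holds for every gap. If $\theta\notin F'$, some gap has $\theta$ strictly between its two intervals. For that gap, (12) fails whatever the registers held before.

To treat an arbitrary closed $F$, write each gap as a word over $\{0,1\}^2$. List all gaps in one infinite word $\Omega=*\,\Gamma_1*\Gamma_2*\cdots$ on five letters. Add a smallest letter $\bot$ and a largest letter $\top$, and let $\omega\in[0,1]$ be the stack value that holds $\Omega$.

The memory consists of $a^\pm$, two stacks $r^\pm$ over these seven letters, and a stack whose top is the current *mode*. The map $\iota$ pushes $\bot$ on $r^-$, pushes $\top$ on $r^+$, and pushes the mode *start*. An instruction chooses one of the five letters, pushes it on both $r^-$ and $r^+$, and pushes the new mode given by the table.

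| Current mode | The letter is $*$ | The letter is a pair of bits |
|---|---|---|
| start | copy | idle |
| copy | armed | copy; also load the two bits into $a^-$ and $a^+$ |
| armed | armed | armed |
| idle | idle | idle |

The test requires $r^-\le\omega\le r^+$. In the mode *armed* it also requires (12).

Suppose that a trial chooses the letters $\sigma_n,\dots,\sigma_1$, in this order. It satisfies $r^-\le\omega\le r^+$ if and only if $\sigma_1\cdots\sigma_n$ is a prefix of $\Omega$. In that case it ends armed exactly when the prefix ends in $*\,\Gamma_j*$ for some $j$, and it has then loaded $\Gamma_j$. This proves (P1) and (P2). The size of this checker does not depend on $F$ or $\mathcal I$.

If $F$ is effectively closed, the gaps can be enumerated by an algorithm. Indeed, a compact interval misses $F'$ exactly when finitely many of the enumerated open intervals cover it. Take a deterministic two-stack machine that never halts and enumerates all gaps. It loads each gap into $a^\pm$ and then spends one step in a state *armed*. Keep its state on top of a third stack. The map $\iota$ pushes the initial state and two bottom markers, which the machine never removes. The instructions are the transitions of the machine, and the test requires (12) in the state *armed* only. This checker is rational and satisfies (P1) and (P2).

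*Part 2: The program.* Given a checker, add two stacks $\mathsf X,\mathsf Y$ over $\{1,\#\}$, and a stack $\mathsf H$ for instructions and return locations. One more coordinate records one of the locations $\mathrm{out},\mathrm{out}',\mathrm{back},\mathrm{back}'$. The operation $\mathrm{call}(l)$ means:

> push $l$ on $\mathsf H$; swap $\mathsf X$ and $\mathsf Y$; push $\#$ on $\mathsf Y$; set $m\leftarrow\iota(m)$; go to $\mathrm{out}$.

The rules are as follows. A rule is enabled only if all its operations are defined.

| Rule | Location | Operations |
|---|---|---|
| R1 | $\mathrm{out}$ | pop $1$ from $\mathsf X$; $\mathrm{call}(\mathrm{out}')$ |
| R2 | $\mathrm{out}'$ | push $1$ on $\mathsf Y$; choose an instruction $e$; $m\leftarrow e(m)$; push $e$ on $\mathsf H$; go to $\mathrm{out}$ |
| R3 | $\mathrm{out}$ | require that $\#$ is on top of $\mathsf X$ and that the test holds; go to $\mathrm{back}$ |
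| R4 | $\mathrm{back}$ | pop $1$ from $\mathsf Y$; $\mathrm{call}(\mathrm{back}')$ |
| R5 | $\mathrm{back}'$ | push $1$ on $\mathsf X$; pop an instruction $e$ from $\mathsf H$; $m\leftarrow e^{-1}(m)$; go to $\mathrm{back}$ |
| R6 | $\mathrm{back}$ | pop $\#$ from $\mathsf Y$; $m\leftarrow\iota^{-1}(m)$; swap $\mathsf X$ and $\mathsf Y$; pop $l\in\{\mathrm{out}',\mathrm{back}'\}$ from $\mathsf H$; go to $l$ |

Each row stands for finitely many affine maps on polytopes. So this is a program, its size is bounded in terms of the size of the checker, and it is rational if the checker is.

Let $x,y\in\{0,1,\dots,\infty\}$ denote the numbers of leading $1$'s of $\mathsf X$ and $\mathsf Y$. The *budget* of a call is the value of $y$ just before its swap. By induction on $n$, a call with finite budget $n$ either gets stuck or does the following.

1. It performs R1 and R2 $n$ times, making inner calls with budgets $0,\dots,n-1$. Each inner call restores $m$ and the stacks, so this carries out a trial of length $n$.
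2. It performs R3, which requires that this trial passes.
3. It performs R4 and R5 $n$ times, making inner calls with budgets $n-1,\dots,0$. This undoes the instructions.
4. It performs R6, and arrives at its return location with $m,\mathsf X,\mathsf Y,\mathsf H$ exactly as they were before the call.

A call with infinite budget either gets stuck or makes inner calls with every finite budget.

*Part 3: Survival for $\kappa\in F$.* By (P1) and induction on $n$, a call made when $\mathsf Y$ begins with $1^n\#$ can be completed, whatever the memory. So there are arbitrarily long runs. The rules are closed conditions on a compact set, so there is an infinite run.

*Part 4: Termination for $\kappa\in\mathcal I\setminus F$.* Suppose that an infinite run exists, from an arbitrary initial point. By (P2) and Part 2, every call made during this run has budget less than $n^*$, and returns. Replace each outermost call by a jump to its return location. The remaining run is still infinite. Call its R6 steps *exits*.

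There are infinitely many exits. Indeed, between exits, successive R1 steps have strictly increasing budgets below $n^*$. After R3, successive R4 steps have finite and strictly decreasing budgets. Neither phase can last forever.

Let $x_k$ be the value of $x$ just before the $k$th exit. Just after that exit, $y=x_k$. The next rule is R2 or R5, and it pushes a $1$. After it,

$$
y\ge x_k,\qquad x+y\ge x_k+1.
$$

At the following exit, $y=0$. If $x_k\ge1$, the first R4 step before that exit has budget at least $x_k-1$. Hence $x_k\le n^*$ for all $k$.

On the other hand, $x+y$ is preserved by R1 followed by R2, by R3, and by R4 followed by R5. Hence $x_{k+1}\ge x_k+1$ for all $k$, a contradiction. The survival set is therefore $F$. $\square$
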